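# Integrated Gradients with a Random Baseline: Sharp Sensitivity Bounds and the Kakeya Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Integrated Gradients (IG) can be discontinuous in the input of a ReLU network. For a model whose gradient is $L$-Lipschitz, the known stability guarantee covers perturbations of size about $1/L$. We ask how much this improves at a typical input when one baseline is drawn at random and shown to the adversary. 1) If one feature is perturbed by at most $\delta$, the worst mean-square sensitivity is of order exactly $\min\{1,\delta\log(1+L\delta)\}$, in every input dimension. The stable radius thus grows from $1/L$ to $1/\log L$. 2) For 1-Lipschitz ReLU networks of depth $d$ and width $W$, the stable radius is at least of order $1/(d\log W)$, and this is sharp in a wide range. 3) For two perturbed features the radius is $L^{-o(1)}$, and for any fixed number it exceeds $1/L$ by a power of $L$. 4) The radius is $L^{-o(1)}$ for every number of features if and only if the discretized Kakeya conjecture holds in every dimension.

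## 1 Introduction

An attribution method explains a prediction by dividing it among the input features. The Integrated Gradients method of Sundararajan et al. (2017) does so by averaging the model's gradient along the segment from a baseline to the input. Such explanations can be fragile: a small, deliberate change of the input may alter them substantially (Ghorbani et al., 2019).

Lundstrom, Huang and Razaviyayn (2022) studied this issue for a fixed baseline. They showed that IG may be discontinuous for a ReLU network, and they bounded its Lipschitz constant linearly in that of the gradient. In a separate part of their paper, they gave axioms for attributions with a distribution of baselines.

Read together, these two parts raise a question. Their discontinuous example has a kink passing exactly through the baseline, and a model cannot arrange this for a baseline sampled afterwards. *Does a single random baseline make IG stable, whatever the model?*

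**Contributions.** For perturbations of one feature, we determine the sensitivity of IG up to absolute constants, at every smoothness level and radius. The dependence on smoothness drops from linear to logarithmic. The logarithm cannot be removed, because a model can hide Besicovitch-type sets in its gradient. For ReLU networks we obtain a corresponding bound in terms of depth and width.

We then consider perturbations of a patch of $k$ features, and bound the sensitivity using Kakeya estimates in $\mathbb R^{k+1}$. The total number of features does not enter. Lastly, we prove a converse: a failure of the discretized Kakeya conjecture in any dimension produces models on which IG is unstable at polynomially small radii.

## 2 Background

### 2.1 Integrated Gradients and Max-Sensitivity

Inputs $x$ and baselines $x'$ lie in $[0,1]^n$, where $n\ge2$. The IG attribution of a model $F$ is
$$\mathrm{IG}_i(x,x',F)=(x_i-x_i')\int_0^1\partial_iF\big(x'+t(x-x')\big)\,dt .$$
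We write $\|\cdot\|$ for the Euclidean norm and consider two classes of models.

- For $L\ge1$, $\mathcal F(L)$ consists of the models with $\|\nabla F\|\le1$ whose gradient is $L$-Lipschitz.
- $\mathcal R(d,W)$ consists of the 1-Lipschitz models computed by a ReLU network with at most $d$ hidden layers of at most $W$ neurons each. The weights are otherwise unrestricted.

For a ReLU network and almost every baseline, IG is defined at all inputs (Appendix D). We use the max-sensitivity of Yeh et al. (2019), restricted to a nonempty patch $S\subseteq\{1,\dots,n\}$.

**Definition 1 (Sensitivity).** For $0<\delta\le1$, let
$$\omega_S(x,x',F,\delta)=\sup_h\|\mathrm{IG}(x+h,x',F)-\mathrm{IG}(x,x',F)\|,$$
where $h$ is supported on $S$, $\|h\|_\infty\le\delta$ and $x+h\in[0,1]^n$. For a class $\mathcal C$ of models and independent uniform $X,X'\in[0,1]^n$, let
$$\Psi_S(\mathcal C,\delta)=\sup_{F\in\mathcal C}\ \mathbb E\,\omega_S(X,X',F,\delta)^2 .$$

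The model and patch are chosen first, the input and baseline are then sampled, and the perturbation may depend on all four. Note that $\omega_S\le2$. Section 5 treats other distributions. We write $\lesssim$ and $\asymp$ for inequality and equality up to constant factors.

### 2.2 What is known about the sensitivity of IG?

Theorem 4 of Lundstrom et al. (2022) is the closest earlier result. On $\mathcal F(L)$ it says that each $\mathrm{IG}_i$ is $(1+L/2)$-Lipschitz in $x$. Wang et al. (2020) also tie attribution robustness to smoothness, and the recent bound of Myana et al. (2026) for a reweighted IG is again linear in $L$. Guarantees that avoid $L$ are known for other methods, including smoothed saliency maps (Levine et al., 2019) and removal-based attributions (Lin et al., 2023).

For a fixed baseline, the radius $1/L$ is correct even at typical inputs. Take $n=2$, $x'=0$, and
$$F(t,y)=\frac{\chi(t)}{CL}\sin(Ly/t),$$
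where $\chi\ge0$ is a smooth bump supported in $[1/4,1/2]$. For a suitable constant $C$, this model lies in $\mathcal F(L)$. When $x_1\ge1/2$, its attribution $\mathrm{IG}_2$ is a fixed positive multiple of $(x_2/x_1)\cos(Lx_2/x_1)$. A perturbation of size $O(1/L)$ therefore causes a change of constant size on a constant fraction of inputs.

### 2.3 Line Averages and the Kakeya Problem

The line with intercept $a\in\mathbb R^k$ and slope $b\in\mathbb R^k$ is $t\mapsto(t,a+tb)$. The *time it spends* in a set $E$ is the measure of $\{t\in[0,1]:(t,a+tb)\in E\}$. Let $\mathrm{cov}_\rho(E)$ be the least number of cubes of side $\rho$ covering $E$.

**Definition 2 (Kakeya Defect).** Let $\kappa_k$ be the infimum of the $\kappa\ge0$ for which there are $C,p\ge1$ such that
$$\big|\{b\in[0,1]^k:\text{some line of slope }b\text{ spends time}>\lambda\text{ in }E\}\big|\le C\lambda^{-p}\rho^{k+1-\kappa}\,\mathrm{cov}_\rho(E)\tag{1}$$
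for all bounded open $E\subset\mathbb R^{k+1}$ and all $\rho,\lambda\in(0,1]$.

Trivially $\kappa_k\le k+1$. By the *discretized Kakeya conjecture* in $\mathbb R^{k+1}$ we mean the statement $\kappa_k=0$. Such estimates are usually written as
$$\Big|\bigcup_T Y(T)\Big|\gtrsim\rho^{\kappa}\lambda^p\sum_T|T|,\tag{2}$$
for $\rho$-tubes $T$ in $\rho$-separated directions and subsets $Y(T)\subset T$ of density at least $\lambda$. To get (1) from (2), take a maximal separated set of the slopes in (1), and intersect tubes about the corresponding lines with the $\rho$-neighborhood of $E$.

Estimate (2) holds, with some $p$, for every $\kappa>0$ when $k=1$ (Córdoba, 1977) and when $k=2$ (Wang and Zahl, 2025, Theorem 1.2). In general it holds for every $\kappa>(k-1)/2$ (Wolff, 1995). Hence
$$\kappa_1=\kappa_2=0,\qquad\kappa_k\le(k-1)/2.\tag{3}$$
A recent preprint (OpenAI, 2026) addresses Hausdorff dimension in $\mathbb R^4$. We need the quantitative form (1) and do not use that result.

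Several of our tools come from this literature. Line integrals gain half a derivative in $L^2$ (see Natterer, 1986), and smoothing of this kind was applied to Besicovitch sets by Falconer (1980) and Bourgain (1991). Our planar example adapts a construction of Keich (1999). The projective change of variables in Appendix E is due to Tao (1999). The products and shears in Appendix F follow ideas of Keleti (2016) and Keleti and Máthé (2022).

Kakeya estimates bound the *size* of line averages, which is trivial for a bounded gradient. Our task is to bound their *oscillation*, and to realize the extremal examples as gradients and as small networks.

## 3 Sensitivity to a Single Feature

### 3.1 Smooth Models

**Theorem 1 (Sharp Sensitivity).** Let $|S|=1$. For all $n\ge2$, $L\ge1$ and $0<\delta\le1$,
$$\Psi_S(\mathcal F(L),\delta)\asymp\min\{1,\ \delta\log(1+L\delta)\},$$
with absolute constants. The same holds when $n=2$ and $S=\{1,2\}$.

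In particular, the adversary can move the attribution vector by $\varepsilon$ with probability at most $C\varepsilon^{-2}\delta\log(1+L\delta)$. For $\delta\le1/L$, the root-mean-square change is of order $\sqrt L\,\delta$ rather than $L\delta$.

The idea of the upper bound is that each dyadic frequency band of $\nabla F$ between $1/\delta$ and $L$ contributes $\sqrt\delta$ times its $L^2$ norm. There are about $\log(L\delta)$ such bands, and they are orthogonal. For the lower bound, we support the gradient on a set of small area. A typical segment barely meets this set, but a slightly turned segment from the same baseline often spends constant time in it. The proofs are in Appendices B and C.

### 3.2 ReLU Networks

A ReLU network generally has no finite $L$. Its size plays the same role.

**Theorem 2 (Depth and Width).** Let $|S|=1$. With an absolute constant,
$$\Psi_S(\mathcal R(d,W),\delta)\lesssim\min\{1,\ \delta\,d\log(2W)\}.$$
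There is an absolute $W_0$ such that the reverse inequality also holds, up to an absolute constant, whenever $W_0\le W\le2^d$ and $\delta\ge W^{-1/7}$.

For large $d$ and $d^{15}\le W\le2^d$, this range contains the critical radius $1/(d\log W)$. So a random baseline gives a modulus of continuity for each architecture, but no single modulus serves all 1-Lipschitz networks. The proof is in Appendix D.

## 4 Sensitivity to an Input Patch

When the features in $S$ are perturbed, all the resulting segments lie in one affine space of dimension at most $|S|+1$. The Kakeya problem in that space controls the sensitivity.

**Theorem 3 (Patch Bound).** Let $k=\min\{|S|,n-1\}$ and $\kappa>\kappa_k$. There are $C,\beta>0$, depending only on $k$ and $\kappa$, such that
$$\Psi_S(\mathcal F(L),\delta)\le C\big(\delta^{1/2}+\delta^{1+\kappa}L^{\kappa}\big)^{\beta}.$$

The proof is in Appendix E. We summarize the resulting radius by an exponent.

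**Definition 3 (Critical Exponent).** Let $\alpha(n,S)$ be the infimum of the $a>0$ such that $\Psi_S(\mathcal F(L),L^{-a})=O(L^{-b})$ for some $b>0$, as $L\to\infty$.

The bound of Lundstrom et al. gives $\alpha\le1$. Theorem 3 and (3) give the following unconditional improvement.

**Corollary 1.** With $k$ as in Theorem 3,
$$\alpha(n,S)\le\frac{\kappa_k}{1+\kappa_k}\le\frac{k-1}{k+1}.$$
Moreover, $\alpha(n,S)=0$ if $|S|\le2$ or $n\le3$.

The use of Kakeya estimates cannot be avoided.

**Theorem 4 (Equivalence with the Kakeya Conjecture).** The following are equivalent:

1. $\kappa_k=0$ for every $k$.
2. $\alpha(n,S)=0$ for every $n$ and $S$.

More precisely, if $N$ is an integer with $N\kappa_k>3$ and $n=Nk$, then $\alpha(n,\{2,\dots,n\})\ge1/(2n+1)$.

The proof is in Appendix F. We prove the equivalence only, and neither statement on its own.

## 5 Distribution Baselines and Internal Neuron Attributions

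For $|S|<n$, our upper bounds are proved with the coordinates outside $S$ held at arbitrary values. They therefore hold, with an extra factor $K$, for any law of $(X,X')$ under which $(X_S,X'_S)$ has conditional density at most $K$ given the other coordinates. For Theorem 2 we also require that $X'$ have a density, so that IG is defined.

Distributional IG (Erion et al., 2021) is computed by averaging over finitely many sampled baselines. By convexity, the upper bounds hold for this average with any number of samples, even if the adversary sees them all.

Finally, write a network as $F=G\circ H$. The flow of attribution through hidden neuron $j$, denoted $(\mathrm{IG}_{i,j})_i$ by Lundstrom et al., is obtained by replacing $\nabla F$ with the field $\partial_jG(H)\nabla H_j$. The upper bounds in Theorems 1 and 3 do not use that the integrand is a gradient. They apply to this flow whenever the field is bounded by 1 and $L$-Lipschitz.

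## 6 Summary

We showed that one random baseline enlarges the single-feature stability radius of IG from $1/L$ to exactly the order $1/\log L$, and we gave the analogous bound for ReLU networks. For patches of any fixed size we obtained a polynomial improvement, and we showed that a subpolynomial loss for all sizes is equivalent to the discretized Kakeya conjecture. The patch is fixed in advance throughout. If the adversary also chooses the single feature, summing over features costs a factor $n$, and we have not determined whether this factor is necessary.

# Appendix

## A Reduction to Line Averages

For $f:[0,1]\times\mathbb R^k\to\mathbb R^n$, define
$$\mathcal Xf(u,c)=\int_0^1f(t,u+tc)\,dt,\qquad O_\delta f(u,c)=\sup_{\|h\|_\infty\le\delta}\|\mathcal Xf(u,c+h)-\mathcal Xf(u,c)\|.$$
Call a Borel function $f(t,y)$ *$L$-regular* if $\|f\|\le1$, it is $L$-Lipschitz in $y$, and it vanishes for $y\notin[-2,3]^k$. Put $B=[0,1]^k\times[-1,1]^k$.

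**Lemma 1.** Let $k=\min\{|S|,n-1\}$ and $\delta\le1/4$. Then
$$\Psi_S(\mathcal F(L),\delta)\lesssim\delta^2+\sup_f\|O_{4\delta}f\|_{L^2(B)}^2,$$
where $f$ ranges over $2L$-regular functions. The constant depends only on $k$.

*Proof.* Extend $\nabla F$ to a field $g$ on $\mathbb R^n$ by composing it with the nearest-point projection onto the cube.

First let $|S|=k<n$, and fix the coordinates of $x,x'$ outside $S$. Let $z(t,y)$ have $S$-coordinates $y$ and remaining coordinates $x_i'+t(x_i-x_i')$. Choose a 1-Lipschitz cutoff $0\le\chi\le1$ equal to 1 on $[-1,2]^k$ and supported in $[-2,3]^k$. Then $f(t,y)=\chi(y)g(z(t,y))$ is $2L$-regular.

With $u=x'_S$ and $c=x_S-x'_S$, we have $\mathrm{IG}(x,x',F)=(x-x')\odot\mathcal Xf(u,c)$, where $\odot$ is the entrywise product. Hence
$$\omega_S\le\delta+O_\delta f(u,c).\tag{4}$$
The pair $(u,c)$ has density at most 1 and lies in $B$, which proves this case.

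Now let $|S|=n$. Put $I(v)=v\odot\int_0^1g(x'+tv)\,dt$ and $v=x-x'$, and choose $i$ with $|v_i|=\|v\|_\infty$. If $|v_i|\le2\delta$, then $\omega_S\le5\delta$. Otherwise, given $h$, set $s=v_i/(v_i+h_i)$. Then $|s-1|\,\|v+h\|_\infty\le3\delta$, so
$$\|I(s(v+h))-I(v+h)\|=\Big\|(v+h)\odot\int_1^sg(x'+t(v+h))\,dt\Big\|\le3\delta.$$
The vector $s(v+h)-v$ has zero $i$-th entry and sup norm at most $4\delta\le1$. The argument for (4) applies to it, with the patch that omits $i$. Summing over the $k+1$ choices of $i$ finishes the proof. ∎

A hat denotes the Fourier transform in $y$.

**Lemma 2.** Let $I$ be a bounded interval with left endpoint $a$, and let $g\in L^2(I\times\mathbb R^k;\mathbb R^n)$. With a constant depending only on $k$,
$$\int_{[-3,3]^k}\int_{\mathbb R^k}\Big\|\int_Ig(t,y+(t-a)c)\,dt\Big\|^2dy\,dc\lesssim\int_I\int_{\mathbb R^k}\frac{\|\hat g(t,\xi)\|^2}{\|\xi\|}\,d\xi\,dt.$$
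For $k=1$, the variable $c$ may range over all of $\mathbb R$.

*Proof.* The innermost integral has Fourier transform $\int_I\hat g(t,\xi)e^{i(t-a)\xi\cdot c}dt$. Apply Plancherel's theorem in $y$, and then in the component of $c$ along $\xi$. The second application gives the factor $1/\|\xi\|$. The other $k-1$ components of $c$ range over a bounded set. ∎

## B Proof of Theorem 1: Upper Bound

**Lemma 3.** If $k=1$, $L\ge1$, $\delta\le1$ and $f$ is $L$-regular, then $\|O_\delta f\|_{L^2(\mathbb R^2)}^2\lesssim\delta\log(1+L\delta)$.

*Proof.* We have $\|f\|_2\lesssim1$, $\|\partial_yf\|_2\lesssim L$ and $\partial_c\mathcal Xf=\mathcal X(t\,\partial_yf)$. Integrating this derivative over $[c-\delta,c+\delta]$ and using Lemma 2 gives
$$\|O_\delta f\|_2^2\le4\delta^2\|\partial_c\mathcal Xf\|_2^2\lesssim\delta^2\iint|\xi|\,\|\hat f\|^2\,d\xi\,dt.\tag{5}$$
By Cauchy–Schwarz, the right side is $\lesssim L\delta^2$. This settles the case $L\delta\le1$.

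Suppose $L\delta>1$, and put $R_j=2^j/\delta$. Write $f=f_*+\sum_{j\ge0}f_j$ by restricting $\hat f$ to $|\xi|<R_0$ and to the bands $R_j\le|\xi|<2R_j$. The series converges uniformly, because $f(t,\cdot)$ is bounded in the Sobolev space $H^1$.

Inequality (5), applied to $f_*$, gives $\|O_\delta f_*\|_2^2\lesssim\delta$. For $g_j=\mathcal Xf_j$, we have
$$\sup_{|h|\le\delta}\|g_j(u,c+h)\|^2\le\|g_j(u,c)\|^2+2\int_{c-\delta}^{c+\delta}\|g_j(u,s)\|\,\|\partial_cg_j(u,s)\|\,ds.$$
Lemma 2 gives $\|g_j\|_2\lesssim R_j^{-1/2}\|f_j\|_2$ and $\|\partial_cg_j\|_2\lesssim R_j^{1/2}\|f_j\|_2$. Integrating the last display therefore yields
$$\|O_\delta f_j\|_2^2\lesssim(R_j^{-1}+\delta)\|f_j\|_2^2\lesssim\delta\|f_j\|_2^2.$$
By orthogonality and Cauchy–Schwarz, $\sum_{R_j\le L}\|f_j\|_2\lesssim\sqrt{\log(1+L\delta)}$. Also $\sum_{R_j>L}\|f_j\|_2\lesssim\sum_{R_j>L}L/R_j\lesssim1$. The triangle inequality completes the proof. ∎

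Lemmas 1 and 3, together with $\omega_S\le2$, give the upper bound for $\delta\le1/4$. For larger $\delta$, the claimed bound is of constant order and is trivial.

## C Proof of Theorem 1: Lower Bound

Our models depend on two coordinates $(t,y)$, of which $y$ is perturbed. We may therefore take $n=2$. Write $x'=(t',y')$ and $x=(t'',y'')$.

**Lemma 4.** There are absolute constants $J_0,\varepsilon_0>0$ with the following property. For every integer $J\ge J_0$ and every $\delta\le1/J$, some $F\in\mathcal F(4^J/\delta)$ satisfies
$$\mathbb P(\omega_S\ge\varepsilon_0)\gtrsim J\delta.$$
The same bound holds for a 1-Lipschitz multiple of a piecewise linear function of the form (8) below.

*Proof.* **Step 1: a family of lines.** Take $J\ge5$ and $\tau=1/(4J)$. For $1\le j\le2J$, put
$$t_j=\tfrac34-j\tau,\qquad w_j(t)=2^{-j}(t_j-t),\qquad r_j=2^{-j}\tau.$$
For $\epsilon\in\{\pm1\}^j$, let $\ell_\epsilon=\sum_{i\le j}\epsilon_iw_i$. These lines have slope in $[-1,1]$, and $|\ell_\epsilon|\le3/4$ on $[0,1]$.

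If $t\le t_j$, then $w_i\ge2w_{i+1}\ge0$ for $i<j$. By induction,
$$\sum_{i<l\le j}w_l(t)\le w_i(t)-w_j(t)\qquad(i\le j,\ t\le t_j).\tag{6}$$
So at such times the $2^j$ lines of level $j$ are in lexicographic order, with gaps at least $2w_j(t)$.

For $j\le J$, let $I_j=[t_{j+3},t_{j+2}]$. If $t\in I_j$, then $t=t_j-s\tau$ with $s\in[2,3]$, and
$$w_j(t)\ge2r_j,\qquad\sum_{l>j}|w_l(t)|\le r_j\sum_{m\ge1}2^{-m}|s-m|\le1.5\,r_j.\tag{7}$$
The last inequality holds because the sum is convex in $s$, with values $1$ and $1.5$ at the endpoints.

**Step 2: a function with small support.** Let $\psi$ be continuous, equal to $z+2$ for $|z|\le1.7$, zero for $|z|\ge1.9$, and affine on the two remaining intervals. Define
$$\varphi_j(t,z)=\min\{r_j\psi(z/r_j),\ 8\operatorname{dist}(t,\mathbb R\setminus I_j)\},$$
$$\Phi_j(t,y)=\sum_{\epsilon\in\{\pm1\}^j}\varphi_j(t,y-\ell_\epsilon(t)),\qquad\Phi=\sum_{j\le J}\Phi_j.$$
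All summands are nonnegative and $O(1)$-Lipschitz. By (6) and (7), at most one is nonzero at any point. So $\Phi$ is their maximum and is $O(1)$-Lipschitz. Its support lies in $|y|\le0.8$. Let $r=r_J/100$, and let $E$ be the $r$-neighborhood of the support. Then
$$|E|\lesssim\sum_{j\le J}2^j\tau r_j\lesssim1/J.$$

Call a line $\ell_\epsilon+s$ *good* if $\epsilon\in\{\pm1\}^{2J}$ and $|s|\le4^{-J}/8$. Note that $4^{-J}/8\le r_J/10$. Good lines have two properties.

(a) At each time $t\in[0,1/8]$, they cover a subset of $(-1,1)$ of length $1/4$. Indeed, the gaps at level $2J$ are at least $2w_{2J}(t)\ge4^{-J}/4$.

(b) Within distance $r$ of a good line, $\partial_y\Phi\ge0$ wherever it exists, and $\partial_y\Phi=1$ if $t$ is in the middle half of some $I_j$. Indeed, by (7), such a point with $t\in I_j$ is within vertical distance $1.62\,r_j$ of a line of level $j$. On the middle half of $I_j$, the minimum defining $\varphi_j$ is its first term, since $r_j\psi<2\tau$.

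**Step 3: random copies.** Let $\sigma=\delta/2$ and $Q=\lfloor c_0J\rfloor$, where $c_0\le1/4$ is a small constant chosen below. For $1\le q\le Q$, let $c_q=1/8+q\sigma\le1/4$, and choose $\theta_q\in[0,2)$ independently and uniformly. Set
$$A_{mq}(t,y)=\Big(t,\ \frac{y-c_qt}{\sigma}-\theta_q-2m\Big),\qquad G=\max_{q\le Q}\sum_{m\in\mathbb Z}\sigma\,\Phi\circ A_{mq}.\tag{8}$$
For fixed $q$ the summands have disjoint supports, so $G$ is $O(1)$-Lipschitz. Let $\tilde G$ be its convolution with a nonnegative mollifier of radius $\sigma r/2$. Then $\nabla\tilde G$ is bounded and $O(J2^J/\delta)$-Lipschitz.

Let $H$ be either $G$ or $\tilde G$, and put $U_q=\bigcup_mA_{mq}^{-1}(E)$. Each $A_{mq}$ is $(2/\sigma)$-Lipschitz. So the copies with index $q$ do not affect $\nabla H$ outside $U_q$. A fixed line spends expected time at most $|E|/2$ in $U_q$.

**Step 4: the perturbation.** Let $c=(y''-y')/(t''-t')$. Consider the pairs with
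$$t'\le\tfrac18,\qquad t''\ge\tfrac78,\qquad y'\in[\tfrac14,\tfrac12],\qquad c\in(\tfrac18,\ \tfrac18+Q\sigma].$$
They have probability $\gtrsim Q\sigma$. Fix such a pair, and choose $q$ with $|c-c_q|\le\sigma$.

By (a), with probability $1/8$ over $\theta_q$, the point $x'$ lies on the preimage of a good line under some $A_{mq}$. This preimage has slope within $2\sigma$ of $c$. It therefore reaches time $t''$ at an admissible perturbation $\tilde x$ of $x$.

Let $Z$ be the time that the segment $[x',x]$ spends in $\bigcup_lU_l$, plus the time that $[x',\tilde x]$ spends in $\bigcup_{l\ne q}U_l$ when $\tilde x$ exists. The second segment can be chosen as a function of $\theta_q$ alone, so $\mathbb EZ\lesssim Q/J\le c_0$.

The middle thirds of the $I_j$ have total length $1/12$. By (b),
$$\int_{[x',\tilde x]}\partial_yH\,dt-\int_{[x',x]}\partial_yH\,dt\ge\frac1{12}-CZ.$$
Choose $c_0$ so that Markov's inequality gives $\mathbb P(CZ>1/24)\le1/16$. Then, with probability at least $1/16$, the point $\tilde x$ exists and the difference is at least $1/24$.

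For each segment, $\mathrm{IG}_2$ is its slope times the corresponding integral. Hence $\mathrm{IG}_2$ changes by at least $1/192-C\delta$, which exceeds $1/400$ if $J_0$ is large.

By Fubini's theorem, some choice of $(\theta_q)$ achieves this for a set of pairs of probability $\gtrsim J\delta$. Divide $H$ by an absolute constant to make it 1-Lipschitz, and enlarge $J_0$ so that $O(J2^J)\le4^J$. ∎

We now prove the lower bound, taking $J_0$ to be an integer. By monotonicity in $\delta$, it suffices to treat $\delta\le1/J_0$. If $L\delta\ge4^{J_0}$, apply Lemma 4 with $J=\min\{\lfloor\log_4(L\delta)\rfloor,\lfloor1/\delta\rfloor\}$.

If $L\delta<4^{J_0}$, take $F=\cos(L(y-t))/(2L)\in\mathcal F(L)$. With $\phi=L(y'-t')$ and $\zeta=L(y''-t'')-\phi$,
$$\mathrm{IG}_1=\frac{t''-t'}2\int_0^1\sin(\phi+s\zeta)\,ds.$$
The event
$$t'\in[0.2,0.3],\quad t''\in[0.6,0.7],\quad|y'-t'|\le0.1,\quad\operatorname{dist}(\phi,2\pi\mathbb Z)\le\tfrac13,\quad|\zeta|\le0.1$$
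has probability $\gtrsim1/L$. On it, increase $y''$ by $h=\min\{\delta,0.1/L\}\asymp\delta$. Throughout this move $\cos(\phi+s\zeta)\ge1/2$, so $\mathrm{IG}_1$ changes by $\gtrsim L\delta$. Thus $\Psi_S\gtrsim L\delta^2\ge\delta\log(1+L\delta)$. ∎

## D Proof of Theorem 2

### D.1 Upper Bound

Call a neuron *on* if its pre-activation is positive. Prescribing an on/off pattern makes every pre-activation, and the output, an affine function. Let $\mathcal H$ be the union, over all patterns, of the zero sets of the nonconstant pre-activations. This is a finite union of hyperplanes.

Outside $\mathcal H$, the pattern is locally constant and determines $\nabla F$. Almost surely $X'\notin\mathcal H$. Every segment from $X'$ then meets $\mathcal H$ only finitely often, so IG is defined at all inputs.

Fix the coordinates outside $S$, and let $z(t,y)$ be as in Lemma 1. For $y\in[0,1]$, let $f(t,y)$ be the gradient attached to the pattern at $z(t,y)$, provided its norm is at most 1. Set $f=0$ in all other cases. Then (4) holds whenever $x'\notin\mathcal H$.

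We count patterns as in Raghu et al. (2017). In the plane, $W$ affine functions have at most $2W^2+1\le3W^2$ sign vectors. So at most $(3W^2)^l$ patterns of the first $l$ layers occur on the $(t,y)$-plane, and each contributes at most $W$ zero lines from the next layer. Add the lines $y=0$ and $y=1$. Then $f$ is constant on each open cell of an arrangement of at most $N=(3W^2)^d$ lines.

Let $\rho=\delta/(2N^2)$, and let $f_\rho(t,y)$ be the mean of $f(t,\cdot)$ over $[y-\rho,y+\rho]$. This function is $(1/\rho)$-regular. Apart from finitely many $t$, it agrees with $f$ unless $|y-\ell(t)|\le\rho$ for some nonvertical line $\ell$ of the arrangement.

Call $(u,c)$ *bad* if, for some such $\ell$,
$$|u-\ell(0)|\le\sqrt\delta/N\quad\text{and}\quad|u+c-\ell(1)|\le2\sqrt\delta.$$
The bad pairs have area at most $8\delta$.

Suppose $(u,c)$ is not bad and $|h|\le\delta$. For each $\ell$, the affine function $u+t(c+h)-\ell(t)$ has absolute value at least $\sqrt\delta/N\ge2\rho$ at $t=0$ or $t=1$. It therefore lies in $[-\rho,\rho]$ for time at most $4\rho N/\sqrt\delta$. Summing over $\ell$ gives
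$$\|\mathcal X(f-f_\rho)(u,c+h)\|\le8\rho N^2/\sqrt\delta=4\sqrt\delta.$$
So $O_\delta f\le O_\delta f_\rho+8\sqrt\delta$ off the bad set, and $O_\delta f\le2$ on it. Lemma 3 now yields
$$\|O_\delta f\|_{L^2(B)}^2\lesssim\delta\log(1+2N^2)\lesssim\delta\,d\log(2W).\qquad∎$$

### D.2 Lower Bound

We compute (8) exactly by extracting digits in blocks, in the spirit of Bartlett et al. (1998).

**Lemma 5.** For each integer $D\ge1$, the function $\Phi_j$ is computed by a ReLU network of depth $O(1+j/D)$ and width $O(2^D)$.

*Proof.* First clamp $t$ to $I_j$, which does not change $\Phi_j$. Initialize $z=y$ and an error flag $e=0$, and put $\eta=r_j/20$. Divide $\{1,\dots,j\}$ into $\lceil j/D\rceil$ consecutive blocks of length at most $D$, to be processed in order.

For a block $(i,i']$, list the sums $\sum_{i<l\le i'}\pm w_l(t)$ as $\Lambda_1<\Lambda_2<\cdots$. By (6), their order is independent of $t\in I_j$, and their gaps $g_\nu=\Lambda_{\nu+1}-\Lambda_\nu$ lie in $[2w_{i'},2]$. Let $\mu_\nu$ be the midpoints of the gaps. Update simultaneously
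$$z\leftarrow z-\Lambda_1-\sum_\nu\min\Big\{g_\nu,\ \tfrac2\eta(z-\mu_\nu)^+\Big\},\qquad e\leftarrow e+\sum_\nu\Big(2-\tfrac1\eta|z-\mu_\nu|\Big)^+.$$
This takes one layer of width $O(2^D)$, since $\min\{g,a^+\}=a^+-(a-g)^+$ for $g\ge0$ and a hat function uses three ReLUs.

If $z$ is at least $\eta$ from every midpoint, the update subtracts the nearest $\Lambda_\nu$. Otherwise it increases $e$ by at least 1. After the last block, output $(\varphi_j(t,z)-e)^+$.

Suppose $\Phi_j(t,y)>0$, so that $y=\ell_\epsilon(t)+s$ with $|s|<1.9r_j$. Inductively, (6) and (7) show that at each block $z$ is within
$$w_{i'}-w_j+1.9r_j\le w_{i'}-2\eta$$
of the sum prescribed by $\epsilon$. It is therefore at least $2\eta$ from every midpoint. So $e$ stays zero, the final $z$ is $s$, and the output is $\Phi_j(t,y)$.

Suppose $\Phi_j(t,y)=0$. Either the final $e$ is at least $1\ge\varphi_j$, or the final $z$ equals $y-\ell_\epsilon(t)$ for some $\epsilon$. In both cases the output is zero. ∎

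On the unit square, (8) involves $O(QJ/\delta)=O(\delta^{-3})$ functions $\Phi_j\circ A_{mq}$. Compute them in parallel, and take the maximum over $q$ with a binary tree. This gives depth $O(1+J/D+\log J)$ and width $O(2^D\delta^{-3})$.

As before, we may assume $\delta\le1/J_0$. Take
$$D=\lfloor\tfrac12\log_2W\rfloor,\qquad J=\min\{\lfloor c_1dD\rfloor,\lfloor1/\delta\rfloor\}.$$
The width is $O(W^{13/14})$. Since $W\le2^d$, the depth is $O(1+c_1d+\log d)$. For small $c_1$ and large $W_0$, these are at most $W$ and $d$, and $J\ge J_0$. Lemma 4 gives $\Psi_S\gtrsim J\delta\gtrsim\min\{1,\delta d\log(2W)\}$. ∎

## E Proof of Theorem 3

Fix $\kappa>\kappa_k$ and $p\ge\max\{1,\kappa\}$ for which (1) holds. Constants in this section depend only on $k$ and $\kappa$.

**Lemma 6.** Let $E\subset[0,1]\times[-4,4]^k$ be a finite union of boxes, and let $\rho,\lambda\in(0,1]$. The set of $u\in[0,1]^k$ for which some line with intercept $u$ spends time $>\lambda$ in $E$ has measure $\lesssim\lambda^{-p-1}\rho^{k+1-\kappa}\mathrm{cov}_\rho(E)$.

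*Proof.* Enlarge $E$ slightly to make it open. Any such line spends more than a $\lambda/2$ fraction of some interval $(\tau/2,\tau)$ in $E$, where $\tau=2^{-i}\in[\lambda/2,1]$.

On the corresponding strip, apply $\Pi(t,y)=(\tau/t-1,\ \tau y/t)$. The line $y=u+tc$ becomes the line with slope $u$ and intercept $u+\tau c$. It spends time $>\lambda/4$ in the image of $E$.

A $\rho$-cube splits into $O(1/\tau)$ boxes of duration $\tau\rho$, and the image of each has diameter $O(\rho)$. So the image of $E$ has covering number $\lesssim\tau^{-1}\mathrm{cov}_\rho(E)$. Apply (1) and sum over $\tau$. ∎

**Lemma 7.** Let $R\ge1$. Suppose $g:[0,1]\times\mathbb R^k\to\mathbb R^n$ satisfies $\sup\|g\|\le1$ and $\|g\|_2\le1$, with $\hat g$ supported in $R/2\le\|\xi\|\le2R$. Let $M\le2R$ be a positive integer, let $\Delta=M/R$, and put
$$g^*(u,c)=\sup_{\|h\|_\infty\le\Delta}\|\mathcal Xg(u,c+h)\|.$$
Then $\|g^*\|_{L^2(B)}\lesssim(\Delta M^\kappa)^{1/(p+3)}$.

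*Proof.* Divide $[0,1]$ into $M$ intervals $I=[a,a+1/M]$, and set
$$v_I(y,c)=M\int_Ig(t,y+(t-a)c)\,dt,\qquad\text{so that}\qquad\mathcal Xg(u,c)=\frac1M\sum_Iv_I(u+ac,c).$$
By Lemma 2,
$$\sum_I\|v_I\|^2_{L^2(\mathbb R^k\times[-3,3]^k)}\lesssim M^2/R=M\Delta.$$
The same bound holds after any fixed number of the derivatives $R^{-1}\partial_{y_i}$ and $\Delta\partial_{c_i}$. Indeed, each multiplies $\hat g$ by a bounded factor, since $\Delta(t-a)\le1/R$.

Let $V_I(y,c)$ be the supremum of $\|v_I(\tilde y,\tilde c)\|$ over $\|\tilde y-y\|_\infty\le1/R$ and $\|\tilde c-c\|_\infty\le\Delta$. Apply the Sobolev inequality on this box to each component of $v_I$, add the squares, and integrate. This gives, independently of $n$,
$$\sum_I\int_{[-1,1]^k}\int_{\mathbb R^k}V_I^2\,dy\,dc\lesssim M\Delta.\tag{9}$$

Fix $c$ and $\lambda\in(0,1]$, and tile $\mathbb R^k$ by cubes $P$ of side $1/R$. Call $(I,P)$ *heavy* if $\|v_I(y+ac,c+h)\|>\lambda$ for some $y\in P$ and $\|h\|_\infty\le\Delta$. In that case $V_I(\cdot+ac,c)>\lambda$ throughout $P$. By (9), the number $H(c)$ of heavy pairs satisfies
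$$\int_{[-1,1]^k}H(c)\,dc\lesssim\lambda^{-2}R^kM\Delta.\tag{10}$$

Suppose $g^*(u,c)>2\lambda$, as witnessed by $h$. Since $\|v_I\|\le1$, there are more than $\lambda M$ intervals $I$ for which $u+ah$ lies in a cube $P$ with $(I,P)$ heavy. For $t\in I$, the point $u+th$ stays in the concentric triple $3P$. So the line with intercept $u$ and slope $h$ spends time $>\lambda$ in the union of the heavy boxes $I\times3P$.

Cover $[0,1]^k$ by grid cubes $U$ of side $\Delta$. For $u\in U$, only heavy pairs with $P$ meeting $3U$ are used. If there are $H_U$ of these, then $\sum_UH_U\lesssim H(c)$.

Rescale $y$ so that $U$ becomes $[0,1]^k$. Each heavy box is then covered by $O(1)$ cubes of side $1/M$. Lemma 6 with $\rho=1/M$ gives
$$|\{u\in U:g^*(u,c)>2\lambda\}|\lesssim\Delta^k\lambda^{-p-1}M^{\kappa-k-1}H_U.$$
Sum over $U$, integrate over $c$, and use (10) and $\Delta R=M$:
$$|\{(u,c)\in B:g^*>2\lambda\}|\lesssim\lambda^{-p-3}\Delta M^\kappa.$$
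Since $B$ has finite measure and $p+3>2$, integrating this tail bound proves the lemma. ∎

*Proof of Theorem 3.* Let $f$ be $2L$-regular and $\delta\le1$. Take a smooth Littlewood–Paley decomposition in $y$,
$$f=f_*+\sum_Rf_R,\qquad R=2^j\delta^{-1/2},\quad j\ge1.$$
The low-frequency part $f_*$ is $O(\delta^{-1/2})$-Lipschitz in $y$, so $O_\delta f_*\lesssim\delta^{1/2}$. Both the sup norm and the $L^2$ norm of $f_R$ are $\lesssim\min\{1,L/R\}$.

Apply Lemma 7 to the normalized $f_R$, with $M=\lceil R\delta\rceil$. Then $\Delta\ge\delta$ and $\Delta M^\kappa\lesssim R^{-1}+\delta^{1+\kappa}R^\kappa$. With $\gamma=1/(p+3)$,
$$\|O_\delta f\|_{L^2(B)}\lesssim\delta^{1/2}+\sum_R\min\{1,L/R\}\big(R^{-1}+\delta^{1+\kappa}R^\kappa\big)^\gamma\lesssim\big(\delta^{1/2}+\delta^{1+\kappa}L^\kappa\big)^\gamma.$$
The sums are geometric because $0<\kappa\gamma<1$. Lemma 1 now gives the theorem with $\beta=2\gamma$ for $\delta\le1/4$. For larger $\delta$ it is trivial. ∎

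## F Proof of Theorem 4

Corollary 1 shows that statement 1 implies statement 2. The converse follows from the quantitative claim, which we now prove.

Let $N\kappa_k>3$, $n=Nk$ and $S=\{2,\dots,n\}$. Fix $\kappa<\kappa_k$ with $N\kappa\ge3$, and fix $0<\eta<1/(2n)$. Constants below depend only on $k$ and $N$.

**Step 1: a small set with many slopes.** Inequality (1) fails for this $\kappa$ and $p=N(k+1)/\eta$. So for arbitrarily large $A$ there are $E,\rho,\lambda$ whose slope set $\Omega$ satisfies
$$1\ge|\Omega|>A\lambda^{-p}\rho^{k+1-\kappa}\mathrm{cov}_\rho(E).$$
Since $\mathrm{cov}_\rho(E)\ge1$ and $\kappa<k+1$, this forces $\lambda^N\ge\rho^\eta$, and $\rho\to0$ as $A\to\infty$.

Take the union of $\lceil1/|\Omega|\rceil$ images of $E$ under shears $(t,y)\mapsto(t,y+ts)$, with independent uniform $s\in[-1,1]^k$. A given $b\in[0,1]^k$ lies in $\Omega+s$ with probability $2^{-k}|\Omega|$. So for some choice of shears, the slope set of the union has measure $\gtrsim1$. Its covering number is $\lesssim\rho^{\kappa-k-1}$.

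Add all integer translates in $y$, and intersect with $(0,1)\times(-1,3)^k$. This changes the covering bound by a constant factor, and the lines may now be taken with intercepts in $[0,1]^k$.

Next, consider the grid of $\rho$-cubes. Delete each closed time interval of the grid over which the set meets more than $C\rho^{\kappa-k}/\lambda$ cubes. For large $C$, the deleted time is at most $\lambda/2$. Call the resulting open set $E_1$.

For $b\in[0,1]^k$, let $a(b)$ be the first rational intercept in $[0,1]^k$, in a fixed enumeration, whose line spends time $>\lambda/2$ in $E_1$. Put $a(b)=0$ if there is none. This choice is measurable. The function $P(t)=|\{b\in[0,1]^k:(t,a(b)+tb)\in E_1\}|$ satisfies $\int_0^1P\gtrsim\lambda$.

**Step 2: products.** Let
$$E_2=\{(t,y_1,\dots,y_N):(t,y_i)\in E_1\text{ for all }i\}\subset\mathbb R^{1+n}.$$
Then
$$\mathrm{cov}_\rho(E_2)\lesssim\rho^{-1}(\rho^{\kappa-k}/\lambda)^N\le\rho^{1-n}.$$
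Extend $a(\cdot)$ blockwise to $b\in[0,1]^n$. By Jensen's inequality, the line with slope $b$ and intercept $a(b)$ spends mean time $\int_0^1P^N\gtrsim\rho^\eta$ in $E_2$.

**Step 3: turning slopes into baselines.** Let $E_3\subset\mathbb R^n$ be the image of $E_2$ under
$$(t,y)\mapsto\frac{y+2e_1}{5(1+t)}.$$
This set is bounded and open, and $\mathrm{cov}_\rho(E_3)\lesssim\rho^{1-n}$. The line $(t,a+tb)$ is sent to
$$\frac b5+\frac{a-b+2e_1}{5(1+t)},$$
which lies on a ray from $b/5$. The direction $a-b+2e_1$ has first entry in $[1,3]$ and other entries in $[-1,1]$. The first coordinate of the image stays in $[b_1/5,4/5]$ and moves with speed at least $1/20$.

From now on, write points of $\mathbb R^n$ as $(t,y)\in\mathbb R\times\mathbb R^{n-1}$. For $z\in[0,1/5]^n$, let $T(z)$ be the supremum of the time spent in $E_3$ during $[z_1,4/5]$ by lines through $z$ with slope in $[-1,1]^{n-1}$. Put $T=0$ elsewhere. We have shown that
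$$\int T(z)\,dz\gtrsim\rho^\eta.\tag{11}$$

**Step 4: a copy near every segment.** Put $\sigma=\rho^{1/(2n)}$, $\delta=2\sigma$ and $L=1/(\sigma\rho)$. Define
$$E_4=\big\{(t,\sigma(y+m+tq)):(t,y)\in E_3,\ \ m,q\in\mathbb Z^{n-1},\ \ \|m\|_\infty,\|q\|_\infty\le1/\sigma\big\}.$$
There are $O(\sigma^{-2(n-1)})$ copies of $E_3$. In each, the image of a $\rho$-cube has a $(1/L)$-neighborhood of volume $\lesssim\sigma^{n-1}\rho^n$. So the $(1/L)$-neighborhood of $E_4$ has volume $\lesssim\rho\sigma^{1-n}\le\rho^{1/2}$. Choose a smooth $0\le f\le1$ supported in this neighborhood, equal to 1 on $E_4$, with $\|D^jf\|\lesssim L^j$ for $j=1,2$.

Write $x'=(t',y')$, $x=(t'',y'')$ and $c=(y''-y')/(t''-t')$. Let $\mathcal A$ be the event
$$t'\le\tfrac15,\qquad t''\ge\tfrac45,\qquad y'\in[\tfrac14,\tfrac12]^{n-1},\qquad c\in[\tfrac18,\tfrac14]^{n-1}.$$
On $\mathcal A$, the density of $(t',t'',y',c)$ is of constant order. Set $q=\lfloor c/\sigma\rfloor$ entrywise, and write
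$$y'/\sigma-t'q=m+y,\qquad m\in\mathbb Z^{n-1},\quad y\in[0,1)^{n-1}.$$
Both $m$ and $q$ are in the allowed range. Given $t',t'',c$, the variable $y$ has density $\gtrsim1$ on $[0,1)^{n-1}$ once $\sigma$ is small.

Under the map defining copy $(m,q)$, a line through $(t',y)$ with slope $s\in[-1,1]^{n-1}$ becomes a line through $x'$ with slope $\sigma(q+s)$. This slope is within $2\sigma$ of $c$ in sup norm. So the line reaches time $t''$ at an admissible perturbation $x+h$.

Let $\bar f(x,x')$ denote the mean of $f$ over the segment $[x',x]$. On $\mathcal A$, we have $\sup_h\bar f(x+h,x')\ge T(t',y)$. On the other hand, $\mathbb E\bar f(X,X')\lesssim\rho^{1/2}$, because every convex combination of $X$ and $X'$ has density at most $2^n$. By (11), for small $\rho$,
$$\mathbb E\Big[\mathbf 1_{\mathcal A}\sup_h\big|\bar f(X+h,X')-\bar f(X,X')\big|\Big]\gtrsim\rho^\eta.\tag{12}$$

**Step 5: passing to gradients.** Let $V$ be the gradient of the Newtonian potential of $f$, normalized so that $\operatorname{div}V=f$. Each entry of $DV$ is a constant multiple of $f$ plus a principal-value convolution of $f$. The kernel is homogeneous of degree $-n$ and has mean zero on spheres.

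Split this convolution at radius $1/L$. The inner part is $O(1)$ because $\|Df\|\lesssim L$. The outer part is $O(\log L)$ on the cube because $f$ is bounded and has bounded support. So $\|DV\|\lesssim\log L$. The same argument applied to the derivatives of $f$ gives $\|D^2V\|\lesssim L\log L$. For a suitable constant $C$, therefore,
$$F_i=\frac{V_i}{C\log L}\in\mathcal F(L),\qquad\sum_i\partial_iF_i=\frac f{C\log L}.$$

On $\mathcal A$, every entry of $x-x'$ is at least $3/40$. Under a perturbation, $\mathrm{IG}_i(\cdot,x',F_i)$ thus changes by at least $3/40$ times the change in the segment mean of $\partial_iF_i$, minus $\delta$. Summing over $i$ and using (12),
$$n\delta+\sum_i\mathbb E\,\omega_S(X,X',F_i,\delta)\gtrsim\frac{\rho^\eta}{\log L}.$$
The term $n\delta$ is negligible because $\eta<1/(2n)$. Also $\rho\ge1/L$ and $\delta=2L^{-1/(2n+1)}$. Hence, along a sequence $L\to\infty$,
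$$\Psi_S\big(\mathcal F(L),\,2L^{-1/(2n+1)}\big)\gtrsim\frac{L^{-2\eta}}{\log^2L}.$$

Since $\eta$ can be arbitrarily small, no bound $O(L^{-b})$ with $b>0$ holds at any radius $L^{-a}$ with $a<1/(2n+1)$. Therefore $\alpha(n,S)\ge1/(2n+1)$. ∎
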